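# The Price of Saliency Regularization in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Saliency-regularized multi-task learning couples tasks by penalizing the distances between their input gradients. It is justified by the fact that equal gradients characterize equal functions. Related tasks, however, are close without being equal, and close functions can have very different gradients. This paper asks how close the saliency maps of close tasks can be made, for all pairs at once, if each prediction may move by $\eta$. For $T$ tasks that are 1-Lipschitz on $K$ features, we show that every Euclidean saliency gap can be made at most $\Gamma/\eta$ times the corresponding prediction gap, and that the best $\Gamma$ has order $\sqrt{\min\{K,\log T\}}$. Our upper and lower bounds differ by at most a factor of four. The new construction is an explicit formula, and it improves the dimension-free factor $\log T$ given by task clustering to $\sqrt{\log T}$. For the $\ell_1$ distance and $K\ge\log_2^2T$, the best factor has order $\sqrt{\log T\cdot\log(2\min\{K,T\})}$. We also obtain a tight comparison between saliency regularization and function-space regularization.

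**Keywords:** Multi-task Learning, Task Relation, Saliency, Lipschitz Approximation

## 1 Introduction

*Multi-task learning* (MTL) uses the similarity of tasks as an inductive bias. In Saliency-Regularized Deep Multi-task Learning (SRDML), Bai and Zhao [1] place one head per task on a shared representation and constrain the distances between the gradients of the heads. Their Theorem 1 says that two $C^1$ heads vanishing at the origin coincide exactly when their gradients do. They conclude that regularizing saliency is equivalent to regularizing the functions, with no theoretical gap.

One direction of this equivalence is stable: on a bounded domain, close gradients give close functions by integration. The other direction determines whether the constrained class contains a good model of the true tasks, and it meets three obstacles.

**(1) Differentiation is unstable.** A small, rapid oscillation changes a saliency map completely. We must therefore let the heads differ from the tasks by some tolerance $\eta$.

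**(2) Separate smoothing depends on the dimension.** Gaussian smoothing restores stability at the cost of a factor $\sqrt K$, and deep features have large $K$.

**(3) Similarity is not transitive.** Two close tasks can share a head. With many tasks, chains of close pairs connect tasks that are far apart, so the close pairs cannot all be merged.

This paper determines the size of the resulting gap. First, we give a joint smoothing formula that loses only $\sqrt{(\ln T)/2}$ in every dimension, and less when the tasks have low intrinsic dimension. Second, we show that no choice of heads improves on the order $\sqrt{\min\{K,\log T\}}$, even for linear tasks. Third, we treat all $\ell_q$ distances with $1\le q\le2$ and find that the two choices named in [1], $\ell_1$ and $\ell_2$, have different prices. Finally, we show that the price remains unbounded when error is averaged over one shared input distribution.

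## 2 Related Work

**Regularizing task relations.** Graph regularizers on task parameters appear in [2], and penalties on predictions in [3]. Matching the input gradients of two networks is studied in [4]. SRDML matches gradients along a learned task graph. Its generalization theorem compares the trained model with the best model *inside* the constrained class. We study the approximation error of that class. To our knowledge this question has not been considered.

**Stable saliency.** SmoothGrad [5] and MoreauGrad [6] smooth one model at a time. Dimension dependence of randomized smoothing is analyzed in [7], and stability under changes of the training set in [8]. These analyses do not exploit the finiteness of a family of models.

**Smoothing and clustering in metric geometry.** The best bound that we can obtain directly from earlier work is $\Gamma=O(\min\{\sqrt K,\log T\})$.

- The first term comes from convolution, or from random partitions of the feature space [9, 10].
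- The second comes from averaging over a random partition of the tasks [11], as in the Lipschitz extension method of Lee and Naor [12]. For partitions of general finite metrics, the factor $\log T$ is necessary [11].

Our construction goes below this barrier by combining the double envelope of Lasry and Lions [13] with entropic smoothing [14]. For non-Euclidean distances we use Ilmanen's insertion lemma, in the normed-space form due to Kryštof [15]. Our lower bounds are a mixed-difference version of Enflo's comparison of the edges and diagonals of a cube [16].

## 3 Proposed Method

We first define the quantity of interest, then explain the idea and state the construction.

### 3.1 Problem Formulation

Let $K\ge1$, $T\ge2$, $q\in[1,2]$ and $1/p+1/q=1$. The shared representation is fixed and takes values in a nonempty set $\mathcal X\subseteq\mathbb R^K$, which may be a finite training set or the whole space.

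A *task family* consists of functions $f_1,\dots,f_T:\mathcal X\to\mathbb R$ that are 1-Lipschitz for $\|\cdot\|_p$ and have bounded differences. *Heads* are $C^1$ functions $g_1,\dots,g_T:\mathbb R^K\to\mathbb R$. The *prediction gap* and the *saliency gap* of a pair are

$$
d_{ij}=\sup_{x\in\mathcal X}|f_i(x)-f_j(x)|,\qquad
s_{ij}(g)=\sup_{x\in\mathbb R^K}\|\nabla g_i(x)-\nabla g_j(x)\|_q .
$$

Thus $s_{ij}(g)$ is the Lipschitz constant of $g_i-g_j$ for $\|\cdot\|_p$. Uniform bounds of this kind define the hypothesis class in [1, Eq. 5].

**Definition 1 (Price of saliency).** $\Gamma_q(K,T)$ is the infimum of all $\Gamma$ such that, for every task family and every $\eta>0$, there are heads with

$$
\sup_{x\in\mathcal X}|g_t(x)-f_t(x)|\le\eta\quad\text{for all }t,\qquad
s_{ij}(g)\le\Gamma\,\frac{d_{ij}}{\eta}\quad\text{for all }i,j. \tag{1}
$$

For $L$-Lipschitz tasks the second bound is multiplied by $L$. Throughout, $c_0$ and $C$ are positive universal constants, and

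$$n=\min\{K,\lfloor\log_2T\rfloor\}.$$

### 3.2 Motivations

**Treat the task as a second input.** Represent task $t$ by its distance vector $d_t=(d_{t1},\dots,d_{tT})$. By the triangle inequality, $\|d_i-d_j\|_\infty=d_{ij}$. If $g_t(x)=G(x,d_t)$ for a single function $G$, then the saliency gaps are controlled by the *mixed* second derivative of $G$.

**Balance the two curvatures.** At error $\eta$, smoothing in the Euclidean feature variable costs curvature of order $1/\eta$. Smoothing in the task variable costs $(\ln T)/\eta$. If both bounds hold jointly, the mixed derivative is at most their geometric mean, $\sqrt{\ln T}/\eta$. The construction below achieves this by placing the task smoothing between the two halves of the feature smoothing.

### 3.3 Joint Smoothing of the Heads

Let $q=2$ and $\beta=(\ln T)/\eta$. Define

$$
\begin{aligned}
u_c(y)&=\sup_{z\in\mathcal X}\Big\{f_c(z)-\frac{\|y-z\|_2^2}{4\eta}\Big\},\\
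v_t(y)&=\frac1\beta\ln\sum_{c=1}^T\exp\big(\beta\,(u_c(y)-d_{tc})\big),\\
g_t(x)&=\min_{y\in\mathbb R^K}\Big\{v_t(y)+\frac{\|x-y\|_2^2}{2\eta}\Big\}-\eta .
\end{aligned}\tag{2}
$$

The first and last lines form a Lasry–Lions envelope. The middle line is a soft maximum over tasks, discounted by their distance from $t$.

**Theorem 1 (Joint smoothing).** *Let $q=2$.*

*(a) The functions (2) are $C^1$, lie within $\eta$ of the tasks on $\mathcal X$, and satisfy*

$$s_{ij}(g)\le\sqrt{\tfrac12\ln T}\;\frac{d_{ij}}\eta\qquad\text{for all }i,j.$$

*(b) Suppose that every closed ball of tasks for the pseudometric $d$ is covered by at most $2^D$ closed balls of half its radius, where $D\ge1$. Then a variant of (2) satisfies (1) with $\Gamma=5\sqrt D$, whatever $K$ and $T$ are.*

The proof is in Appendix A.1. The minimization in (2) is strongly convex even when the tasks are not convex. For a finite training set, (2) uses only the training values, yet it controls the saliency gaps on all of $\mathbb R^K$.

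## 4 Theoretical Analysis

We first show that Theorem 1 is optimal. We then vary the distance and the error measure, and compare the two kinds of regularizer. Proofs are deferred to the appendix.

### 4.1 The Euclidean Price

**Theorem 2 (Optimal price).** *For all $K\ge1$ and $T\ge2$,*

$$\tfrac14\sqrt n\;\le\;\Gamma_2(K,T)\;\le\;\sqrt n .$$

We make three remarks.

**1).** The lower bound uses linear tasks and allows arbitrary heads, so no architecture avoids it. An extra shared 1-Lipschitz layer does not help either, because composition with it cannot increase the Lipschitz constant of $g_i-g_j$. Some such normalization is needed, since rescaling the features rescales every gradient.

**2).** The tasks must be processed jointly. Suppose a rule processes each task alone and guarantees (1) for every two tasks. It then guarantees (1) for $2^K$ tasks, so its constant is at least $\sqrt K/4$.

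**3).** Every family satisfies the hypothesis of Theorem 1(b) with $D=\log_2T$. Hence the order $\sqrt D$ is also optimal.

### 4.2 Other Saliency Distances

**Theorem 3 ($\ell_q$ price).** *For all $K\ge1$, $T\ge2$ and $q\in[1,2]$,*

$$
c_0\sqrt{n\,\min\{p,\;n,\;\ln(2K/n)\}}\;\le\;\Gamma_q(K,T)\;\le\;C\sqrt{n\,\min\{p,\;n,\;\ln(2K),\;K/n\}} .
$$

For each fixed $q>1$, the price therefore has order $\sqrt n$. The bounds match uniformly in $q$ when $K=O(n)$ or $K\ge n^2$, and they differ by at most $O(\sqrt{\ln 2n})$ in between. In particular,

$$\Gamma_1(K,T)\asymp\sqrt{\ln T\cdot\ln(2\min\{K,T\})}\qquad\text{when }K\ge\log_2^2T .$$

In unrestricted dimension the price is thus $\log T$ for $\ell_1$ and $\sqrt{\log T}$ for $\ell_2$. In each case the tasks have gradients of size at most one in the chosen norm.

### 4.3 Shared Inputs and Average Error

Define $\bar\Gamma_q(K,T)$ as in Definition 1, with one change. A probability measure $\mu$ on $\mathcal X$ is also given, and the accuracy requirement is weakened to

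$$\frac1T\sum_t\|g_t-f_t\|_{L_2(\mu)}^2\le\eta^2.$$

**Theorem 4 (Shared inputs).** *We have $\bar\Gamma_1(K,T)\asymp\sqrt{\ln T}$ for $K\ge T$. For all $K$ and $T$,*

$$c_0\,n^{1/4}\le\bar\Gamma_2(K,T)\le\sqrt n.$$

Averaging the error lowers the dimension-free $\ell_1$ price to its square root, but both prices remain unbounded. We have not determined the order of $\bar\Gamma_2$.

### 4.4 Relation with Function-Space Regularization

Let each task have its own distribution on $\mathcal X\times\mathbb R$ and a loss that is 1-Lipschitz in the prediction. Write $\mathcal E(g)$ for the task-averaged risk, which may be empirical. Let $\omega_{ij}\ge0$ be any task graph and let $\lambda>0$.

**Corollary 1.** *For $q=2$ and every task family $f$,*

$$
\inf_g\Big\{\mathcal E(g)+\lambda\sum_{i<j}\omega_{ij}s_{ij}(g)\Big\}
\le\mathcal E(f)+2\,n^{1/4}\Big(\lambda\sum_{i<j}\omega_{ij}d_{ij}\Big)^{1/2}.
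$$

Indeed, the heads of Theorem 2 have objective at most $\mathcal E(f)+\eta+\lambda\sqrt n\sum_{i<j}\omega_{ij}d_{ij}/\eta$, and we optimize over $\eta$. The upper bound also holds when saliency distances are averaged over training points, since this only decreases the left side. Our lower bounds concern the uniform gaps $s_{ij}$.

## 5 A Controlled Synthetic Example

The following instance can be solved exactly. Let $K=n$ and $T=2^n$, and index the tasks by $m\in\{\pm1\}^n$. Set

$$f_m(x)=\langle m,x\rangle/\sqrt n\qquad\text{on }\mathcal X=[-1,1]^n.$$

Task $m$ observes $x=\pm m$ with equal probabilities, noiseless labels and absolute loss. Let $\omega$ be the uniform probability on the edges of the cube, and let $\bar s(g)$ be the mean saliency gap along these edges. Lemma 2(i) in the appendix, applied to the identity map, gives

$$\mathcal E(g)+\tfrac n2\,\bar s(g)\ge\sqrt n\qquad\text{for all heads }g. \tag{3}$$

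Equality holds for $g=\theta f$ with $0\le\theta\le1$. No nonlinear head therefore improves on plain shrinkage.

Adjacent tasks have prediction gap $2/\sqrt n$, so any one such pair can be merged with error $1/\sqrt n$. Yet halving the mean saliency gap requires error $\sqrt n/2$. With $\lambda=n/2$, the infimum in Corollary 1 equals $\sqrt n$ and its upper bound equals $2\sqrt n$. The corollary is thus tight within a factor of two.

## 6 Conclusion

Similar tasks admit accurate heads with similar saliency maps, simultaneously for all pairs. For the Euclidean distance, the loss has order exactly $\sqrt{\min\{K,\log T\}}$, and an explicit joint envelope attains the dimension-free bound. Our upper bounds concern unrestricted $C^1$ heads and do not bound the size of a network that realizes them. Two quantitative questions remain open: the order of $\bar\Gamma_2$, and the factor of at most $O(\sqrt{\ln 2n})$ in Theorem 3 when $n\ll K<n^2$.

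# Appendix

## A Theoretical Proofs

We use three standard facts.

- The McShane extension $x\mapsto\inf_{z\in\mathcal X}\{f_t(z)+\|x-z\|_p\}$ is 1-Lipschitz and preserves every $d_{ij}$. We may therefore take $\mathcal X=\mathbb R^K$ when convenient.
- Convolving Lipschitz functions $g_t$ with a common smooth probability density of small support makes them smooth. It changes them arbitrarily little and does not increase the Lipschitz constant of any $g_i-g_j$.
- For positive probability vectors $P,P'$, Pinsker's inequality applied in both directions gives

$$\langle P-P',\ln P-\ln P'\rangle\ge\|P-P'\|_1^2. \tag{4}$$

### A.1 Proof of Theorem 1

Unmarked norms in this subsection are Euclidean. Let $\mathcal N$ be a nonempty set of tasks, let $\beta>0$, and write $\operatorname{LSE}(a)=\beta^{-1}\ln\sum_{c\in\mathcal N}e^{\beta a_c}$. With $u_c$ as in (2) and $\psi\in\mathbb R^{\mathcal N}$, put

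$$G(x,\psi)=\min_y\Big\{\operatorname{LSE}(u(y)-\psi)+\frac{\|x-y\|^2}{2\eta}\Big\}.$$

**Lemma 1.** *The function $G(\cdot,\psi)$ is $C^1$, and*

$$\|\nabla_xG(x,\psi)-\nabla_xG(x,\psi')\|\le\sqrt{\frac{\beta}{2\eta}}\,\|\psi-\psi'\|_\infty .$$

*Proof.* Each $u_c(y)+\|y\|^2/(4\eta)$ is a finite-valued supremum of affine functions, hence convex. Fix $x$ and set

$$w_c(y)=u_c(y)+\frac{\|x-y\|^2}{2\eta}.$$

Then $w_c(y)-\|y\|^2/(4\eta)$ is convex. The objective equals $\operatorname{LSE}(w(y)-\psi)$. It has the same strong convexity, because LSE is convex, increasing and commutes with adding constants. It therefore has a unique minimizer $y$.

The function $\|x\|^2/(2\eta)-G(x,\psi)$ is the convex conjugate, evaluated at $x/\eta$, of the strongly convex function $\operatorname{LSE}(u(\cdot)-\psi)+\|\cdot\|^2/(2\eta)$. Hence $G(\cdot,\psi)$ is $C^1$, and $\nabla_xG(x,\psi)=(x-y)/\eta$.

Let $y'$ be the minimizer for $\psi'$. Let $P$ and $P'$ be the gradients of LSE at $w(y)-\psi$ and $w(y')-\psi'$. Both are positive probability vectors. For $0<\theta<1$, strong convexity gives

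$$w_c\big(y+\theta(y'-y)\big)\le w_c(y)+\theta\big(w_c(y')-w_c(y)\big)-\theta(1-\theta)\frac{\|y-y'\|^2}{4\eta}.$$

Insert this into LSE, use the minimality of $y$, divide by $\theta$, and let $\theta\to0$. We obtain

$$\frac{\|y-y'\|^2}{4\eta}\le\langle P,\,w(y')-w(y)\rangle .$$

Add the same inequality with the two minimizers exchanged. Up to multiples of the all-ones vector, $w(y)=\psi+\beta^{-1}\ln P$ and $w(y')=\psi'+\beta^{-1}\ln P'$. With $r=\|P-P'\|_1$ and $\delta=\|\psi-\psi'\|_\infty$, inequality (4) gives

$$
\begin{aligned}
\frac{\|y-y'\|^2}{2\eta}
&\le\langle P-P',\psi'-\psi\rangle-\frac1\beta\langle P-P',\ln P-\ln P'\rangle\\
&\le r\delta-\frac{r^2}\beta\le\frac{\beta\delta^2}4 .
\end{aligned}
$$

The two gradients differ by $\|y-y'\|/\eta$, which proves the lemma. ∎

We also need the following observation. If $u_t-a\le\operatorname{LSE}(u-\psi)\le u_t+b$ everywhere, then

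$$f_t(x)-a\le G(x,\psi)\le f_t(x)+\eta+b\qquad(x\in\mathcal X). \tag{5}$$

The lower bound follows from $u_t(y)\ge f_t(x)-\|x-y\|^2/(4\eta)$. For the upper bound, take $y=x$ and use

$$u_t(x)\le f_t(x)+\sup_{r\ge0}\{r-r^2/(4\eta)\}=f_t(x)+\eta.$$

Note also that $|u_c-u_t|\le d_{tc}$ everywhere.

**Part (a).** Let $\mathcal N$ contain all tasks, and take $\psi=d_t$ and $\beta=(\ln T)/\eta$. Since $\max_c(u_c-d_{tc})=u_t$, (5) holds with $a=0$ and $b=\eta$. Hence $g_t=G(\cdot,d_t)-\eta$ has error at most $\eta$. Lemma 1 gives the saliency bound.

**Part (b).** Let $\mathcal N$ be a maximal set of tasks with pairwise distances greater than $\eta$. Take $\psi^t=(2d_{tc})_{c\in\mathcal N}$ and $\beta=2D/\eta$.

For $k\ge0$, a ball of radius $2^k\eta$ is covered by at most $2^{D(k+1)}$ balls of radius $\eta/2$. Each of these contains at most one point of $\mathcal N$. Therefore

$$\sum_{c\in\mathcal N}e^{-\beta d_{tc}}\le2^D+\sum_{k\ge1}\big(2^{k+1}e^{-2^k}\big)^D\le2^D+1\le e^{2D}.$$

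Since $u_c-2d_{tc}\le u_t-d_{tc}$, we may take $b=\eta$ in (5). Some $c\in\mathcal N$ has $d_{tc}\le\eta$, so we may take $a=3\eta$.

Thus $g_t=G(\cdot,\psi^t)+\eta/2$ has error at most $5\eta/2$, and Lemma 1 gives $s_{ij}(g)\le2\sqrt D\,d_{ij}/\eta$. Replacing $\eta$ by $2\eta/5$ finishes the proof. ∎

### A.2 Proof of Theorem 2

**Upper bound.** If $n=\lfloor\log_2T\rfloor$, then $\frac12\ln T\le n$ and Theorem 1 applies.

If $n=K$, take $g_t(x)=\mathbb Ef_t(x+\sigma Z)$, where $Z$ is standard Gaussian and $\sigma=\eta/\sqrt K$. The error is at most $\eta$. For every unit vector $\xi$,

$$\langle\nabla(g_i-g_j)(x),\xi\rangle=\sigma^{-1}\,\mathbb E\big[(f_i-f_j)(x+\sigma Z)\langle Z,\xi\rangle\big]\le d_{ij}/\sigma.$$

**Lower bound.** For an integer $N\ge1$, let $Q=\{\pm1\}^N$. Write $z^k$ for $z$ with its $k$-th sign reversed.

**Lemma 2.** *Let $\phi:Q\to\mathbb R^K$ satisfy $\|\phi(z)-\phi(z^k)\|_p\le\ell$ for all $z$ and $k$. Given heads $(g_m)_{m\in Q}$, put $H(z,m)=g_m(\phi(z))$, and let $\bar s$ be the average of $s_{m,m^k}(g)$ over $m$ and $k$. For independent uniform $z,m\in Q$:*

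*(i) $\mathbb E[H(m,m)-H(-m,m)]\le N\ell\bar s/2$.*

*(ii) $\mathbb E[\langle z,m\rangle H(z,m)]\le N\ell\bar s/4$.*

*Proof.* The mixed difference

$$\square_k(z,m)=H(z,m)-H(z^k,m)-H(z,m^k)+H(z^k,m^k)$$

is an increment of $g_m-g_{m^k}$. Hence $|\square_k(z,m)|\le\ell\,s_{m,m^k}(g)$.

Let $\tau_k$ reverse the first $k$ signs, and put $a_k=\mathbb EH(\tau_km,m)$. Since $m^k$ is also uniform, the four values of $H$ in $\square_k(\tau_{k-1}m,m)$ have expectations $a_{k-1},a_k,a_k,a_{k-1}$. So

$$a_{k-1}-a_k=\tfrac12\,\mathbb E\,\square_k(\tau_{k-1}m,m).$$

Summing over $k$ proves (i). For (ii), sum the identities $\mathbb E[z_km_kH(z,m)]=\frac14\mathbb E[z_km_k\square_k(z,m)]$. ∎

**Lemma 3.** *Suppose in addition that $2^N\le T$ and $\|\phi(z)-\phi(z')\|_p\ge\|z-z'\|_1$ for all $z,z'\in Q$. Then $\Gamma_q(K,T)\ge N/(2\ell)$.*

*Proof.* On $\mathcal X=\phi(Q)$ define $f_m(\phi(z))=\langle m,z\rangle$, and repeat tasks until there are $T$. These functions are 1-Lipschitz, and $d_{m,m^k}=2$.

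If the heads have error at most $\eta=N/2$, the left side of Lemma 2(i) is at least $2N-2\eta=N$. Hence $\bar s\ge2/\ell$, and (1) forces $\Gamma\ge\eta\bar s/2\ge N/(2\ell)$. ∎

For $p=2$, take $N=n$ and $\phi(z)=\sqrt n\,z$, padded with zeros. Then $\ell=2\sqrt n$, so $\Gamma_2(K,T)\ge\sqrt n/4$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** It suffices to prove the three bounds

$$\Gamma_q\le C\sqrt K,\qquad\Gamma_q\le C\ln T,\qquad\Gamma_q\le C\sqrt{\min\{p,\ln 2K\}\,\ln T}.$$

The first two use standard constructions and are included for completeness.

*First bound.* Let $a=\eta K^{-1/p}$. Let $Z$ have independent coordinates with density $a^{-1}\cos^2(\pi s/2a)$ on $[-a,a]$, and set $g_t(x)=\mathbb Ef_t(x+Z)$. The error is at most $\eta$, since $\|Z\|_p\le\eta$.

The density of $Z$ is $C^1$, and its score has mean zero and covariance $(\pi/a)^2I$. Cauchy–Schwarz gives $\|\nabla(g_i-g_j)\|_2\le\pi d_{ij}/a$. Therefore

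$$s_{ij}(g)\le K^{1/q-1/2}\,\pi d_{ij}/a=\pi\sqrt K\,d_{ij}/\eta.$$

*Second bound.* Let $\beta=(\ln T)/\eta$, let $P^t$ be the probability vector proportional to $(e^{-\beta d_{tc}})_c$, and put $g_t=\sum_cP^t_cf_c$.

The normalizing sum is at least one. Hence $\beta\sum_cP^t_cd_{tc}$ is at most the entropy of $P^t$, which is at most $\ln T$. The error is therefore at most $\eta$. By (4),

$$\|P^i-P^j\|_1^2\le\beta\langle P^i-P^j,d_j-d_i\rangle\le\beta d_{ij}\|P^i-P^j\|_1 .$$

So $g_i-g_j$ is $\beta d_{ij}$-Lipschitz, and we mollify.

*Third bound.* Write $\Delta_vF(z)=F(z+v)+F(z-v)-2F(z)$. The next lemma is a form of the insertion theorem in [15].

**Lemma 4.** *Let $F^-\le F^+$ be $L$-Lipschitz functions on a normed space. Suppose that $\Delta_vF^-\ge-\rho(v)$ and $\Delta_vF^+\le\rho(v)$ for all $v$. Then some $L$-Lipschitz $G$ satisfies $F^-\le G\le F^+$ and $|\Delta_vG|\le\rho(v)$ for all $v$.*

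*Proof.* Let $\mathcal S$ be the class of $L$-Lipschitz functions $S\le F^+$ with $\Delta_vS\ge-\rho(v)$ for all $v$. It contains $F^-$, and it contains its own pointwise supremum $G$.

For fixed $v$, the function $\frac12[G(\cdot+v)+G(\cdot-v)-\rho(v)]$ is at most $F^+$, by the hypothesis on $F^+$. The other two conditions are preserved by translation and averaging, so this function belongs to $\mathcal S$. It is therefore at most $G$, which says that $\Delta_vG\le\rho(v)$. ∎

Put $a=\min\{p,\max(2,\ln K)\}$ and $b=\max(2,\ln T)$. On $\mathbb R^K$ and $\mathbb R^T$ respectively,

$$\|x\|_p\le\|x\|_a\le e\|x\|_p,\qquad\|\psi\|_\infty\le\|\psi\|_b\le e\|\psi\|_\infty.$$

Give the product space the norm $\|(x,\psi)\|=(\|x\|_a^2+\|\psi\|_b^2)^{1/2}$. The function

$$F(x,\psi)=\min_c\{f_c(x)+\psi_c\}$$

is $\sqrt2$-Lipschitz for this norm, and $F(x,d_t)=f_t(x)$. Define

$$
F^+(z)=\eta+\inf_{z'}\Big\{F(z')+\frac{\|z-z'\|^2}{2\eta}\Big\},\qquad
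F^-(z)=-\eta+\sup_{z'}\Big\{F(z')-\frac{\|z-z'\|^2}{2\eta}\Big\}.
$$

Both functions are $\sqrt2$-Lipschitz, and $F-\eta\le F^-\le F\le F^+\le F+\eta$.

For $2\le r<\infty$, the uniform smoothness inequality [17] states that

$$\|y+\xi\|_r^2+\|y-\xi\|_r^2\le2\|y\|_r^2+2(r-1)\|\xi\|_r^2 .$$

Using a near-optimizer $z'$ for $z$ as a competitor at $z\pm v$, we obtain the hypotheses of Lemma 4 with

$$\rho(\xi,\zeta)=\big(a\|\xi\|_a^2+b\|\zeta\|_b^2\big)/\eta.$$

Apply the lemma and mollify. This gives a smooth $G$ with $|G-F|\le2\eta$ and $|\nabla^2G[v,v]|\le\rho(v)$.

Apply the last inequality to $v=(\theta\xi,\pm\zeta/\theta)$, subtract, and optimize over $\theta>0$:

$$
\big|\nabla^2G[(\xi,0),(0,\zeta)]\big|\le\tfrac12\inf_{\theta>0}\rho(\theta\xi,\zeta/\theta)
=\frac{\sqrt{ab}}\eta\|\xi\|_a\|\zeta\|_b .
$$

Set $g_t=G(\cdot,d_t)$. Integrating along the segment from $d_i$ to $d_j$ gives $s_{ij}(g)\le e^2\sqrt{ab}\,d_{ij}/\eta$. Replacing $\eta$ by $\eta/2$ proves the third bound.

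**Lower bound.** We use a random sign matrix, as in classical discrepancy lower bounds. Let $N$ and $k$ be integers with

$$2^N\le T,\qquad1\le k\le\min\{p,N\},\qquad Ke^{-3k}\ge9N.$$

We claim that

$$\Gamma_q(K,T)\ge\frac{\sqrt{Nk}}{4\sqrt8\,e^4}. \tag{6}$$

Split $\{1,\dots,N\}$ into $k$ blocks of size at most $2N/k$. Fix $v\in\{0,\pm1\}^N$, and let $\varepsilon$ be a uniform sign vector. The Paley–Zygmund inequality and symmetry give, for each block $B$,

$$\Pr\big(\langle\varepsilon_B,v_B\rangle\ge\tfrac12\|v_B\|_2\big)\ge\tfrac3{32}\ge e^{-3}.$$

The blocks are independent. So with probability at least $e^{-3k}$,

$$\langle\varepsilon,v\rangle\ge\tfrac12\sum_B\|v_B\|_2\ge\sqrt{k/(8N)}\,\|v\|_1. \tag{7}$$

Let $U$ have $K$ independent rows distributed as $\varepsilon$. By Chernoff's bound, the probability that fewer than $Ke^{-3k}/2$ rows satisfy (7) is at most $e^{-9N/8}<3^{-N}$. A union bound gives one matrix $U$ that has at least this many such rows for every $v$. Since $k\le p$,

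$$\|Uv\|_p\ge\kappa\|v\|_1\quad\text{for all }v\in\{0,\pm1\}^N,\qquad\kappa=e^{-4}K^{1/p}\sqrt{k/(8N)}.$$

Lemma 3 applies to $\phi(z)=Uz/\kappa$ with $\ell=2K^{1/p}/\kappa$, and gives (6).

It remains to choose $N$ and $k$.

- If $K\ge9e^3n$, take $N=n$ and $k=\lfloor\min\{p,n,\frac13\ln(K/(9n))\}\rfloor$. Then $k\ge\frac1{12}\min\{p,n,\ln(2K/n)\}$, as required.
- If $9e^3\le K<9e^3n$, then $\ln(2K/n)<6$, so a bound of order $\sqrt n$ suffices. Take $k=1$ and $N=\lfloor K/(9e^3)\rfloor$, which lies between $n/(18e^3)$ and $n$.
- If $K<9e^3$, a constant bound suffices. Lemma 3 with $N=1$ and $\ell=2$ gives $\Gamma_q\ge1/4$. ∎

### A.4 Proof of Theorem 4

**Upper bounds.** Clearly $\bar\Gamma_2\le\Gamma_2\le\sqrt n$.

For $\bar\Gamma_1$ we use the Euclidean partitions of [9], combined with the dimension reduction of [18]. They give the following statement. For any $T$ points in a Hilbert space and any $\eta>0$, there is a random partition into parts of diameter at most $\eta$ that separates two points at distance $\delta$ with probability at most $C\sqrt{\ln T}\,\delta/\eta$.

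Apply this to the points $f_t-f_1\in L_2(\mu)$, whose distances are at most $d_{ij}$. Let $c(t)$ be the least index in the part containing $t$, and set $g_t=\mathbb Ef_{c(t)}$. Then $\|g_t-f_t\|_{L_2(\mu)}\le\eta$. The Lipschitz constant of $g_i-g_j$ is at most

$$2\Pr\big(c(i)\ne c(j)\big)\le2C\sqrt{\ln T}\,d_{ij}/\eta.$$

Mollification finishes the argument.

**Lower bounds.** Take $N=n$, and put $S=\langle z,m\rangle/\sqrt n$. Define

$$f_m(\phi(z))=\operatorname{clip}(S)=\max\{-1,\min\{1,S\}\},$$

and let $\mu$ be uniform on $\mathcal X=\phi(Q)$. Adjacent tasks have prediction gap at most $2/\sqrt n$. Reversing $j$ signs of $z$ changes $f_m$ by at most $\min\{2,2j/\sqrt n\}\le2\sqrt j\,n^{-1/4}$. The tasks are therefore 1-Lipschitz for both of the following maps.

- For $q=2$, take $\phi(z)=n^{-1/4}z$. Here $\ell=2n^{-1/4}$.
- For $q=1$ and $K\ge T$, take $\phi(z)=(\langle m,z\rangle/\sqrt n)_{m\in Q}$. Reversing $j$ signs moves $\phi$ by exactly $2j/\sqrt n$ in $\ell_\infty$. Here $\ell=2n^{-1/2}$.

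Repeat the $2^n$ tasks as evenly as possible to obtain $T$ tasks, so that each has at least $T/2^{n+1}$ copies. Suppose the heads have mean squared error at most $\eta^2$, with $\eta=1/10$. Keep the most accurate copy of each task. The mean squared error over $Q$ is then at most $2\eta^2$.

We have $\mathbb ES^2=1$ and $\mathbb ES^4\le3$, so Hölder's inequality gives $\mathbb E|S|\ge1/\sqrt3$. Also $S\operatorname{clip}(S)\ge|S|-1/4$. By Cauchy–Schwarz,

$$\mathbb E[S\,H(z,m)]\ge\frac1{\sqrt3}-\frac14-\frac{\sqrt2}{10}>\frac16 .$$

Lemma 2(ii) now gives $\bar s\ge2/(3\sqrt n\,\ell)$. Hence

$$\bar\Gamma_q(K,T)\ge\frac{\eta\,\bar s\sqrt n}{2}\ge\frac1{30\,\ell}.$$

This equals $n^{1/4}/60$ in the first case and $\sqrt n/60$ in the second, where $n=\lfloor\log_2T\rfloor$. ∎
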